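\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\defe}{\operatorname{def}}
\newcommand{\qed}{\hfill$\Box$\bigskip\par}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{satz}[lemma]{Theorem}
\newtheorem{algo}[lemma]{Algorithm}
\newtheorem{defi}[lemma]{Definition}

\begin{document}
\title{Betke's Relaxation: an Exponential Lower Bound for All Pivot Rules, and Cycles for Two Rescalings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Betke's combinatorial algorithm for the linear feasibility problem moves between incenters of spherical simplices by inserting violated constraints. We show that no rule for choosing these constraints makes it polynomial. For every $d\ge3$ there is a feasible system of $2d-1$ inequalities on $S^d$ on which, from a suitable start, there is only one violated constraint at each of more than $2^{d-2}$ steps. A related system with linearly independent normals needs exponentially many steps from every starting constraint. Both systems are rational and of polynomial size. We also show that the two rescalings which Betke proposed without analysis, including the one used in his experiments, can run forever in exact arithmetic from suitable starts: one on $S^2$, the other in all sufficiently large dimensions.
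\end{abstract}

\section{Introduction}
An instance of the {\em spherical feasibility problem} is a finite set $A$ of unit vectors in $\R^{d+1}$. One has to find
$$
x\in S^d \quad\text{with}\quad a^Tx\ge 0 \text{ for all } a\in A,
$$
or to decide that there is none. Systems of linear inequalities take this form after homogenization.

{\sc Betke} \cite{B} solves the problem by a combinatorial algorithm which keeps a subset $Q\subset A$, tests the center of its touching sphere, and inserts a constraint violated there. He proves that occasional transformations of the sphere make the algorithm polynomial, and he leaves three possible improvements open. The algorithm might be polynomial without any transformation. One might transform $Q$ into a regular simplex after every step (Remark~4 after his Theorem~3.11). Or one might stretch the normals along the iterate whenever the violation is below $1/\sqrt d$ (Remark~5 and Section~4); in his experiments this needed a nearly linear number of steps. We show that all three fail in the worst case.

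The combinatorial algorithm is a relative of {\sc Wolfe}'s method \cite{W} for the point of least norm in a polytope. {\sc De Loera}, {\sc Haddock} and {\sc Rademacher} \cite{DHR} proved that method exponential for one insertion rule. The work closest to ours is that of {\sc Disser} and {\sc Mosis} \cite{DM}. They simulate the simplex algorithm by Wolfe's method and so transfer the lower bounds for many individual pivot rules, among them the rule that minimizes $a^Tx$, which is also Betke's. A simulation that preserves all pivot choices cannot give an exponential bound for all rules at once. Although the polynomial Hirsch conjecture has recently been disproved (see the introduction of \cite{U}), monotone paths of quasi-polynomial length always exist \cite{K}. Exponential bounds for all rules are known for the active-set method when it maximizes a nonlinear convex function \cite{BDHM}.

Our main result is an exponential bound for Betke's algorithm which holds for every pivot rule and every starting constraint, even if the choices are made with full knowledge of the instance. It depends on a feature which separates the two methods: Wolfe may insert any $a$ with $a^Tx<\|x\|^2$, whereas Betke requires $a^Tx<0$. The difference acts as a feasibility tolerance. We deform the dual of a {\sc Klee--Minty} cube \cite{KM} so that the tolerance hides every shortcut. For Wolfe's method the corresponding statement is false.

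Stretching along a nearly feasible point also occurs in the algorithms of {\sc Dunagan} and {\sc Vempala} \cite{DV} and of {\sc Dadush}, {\sc V\'egh} and {\sc Zambelli} \cite{DVZ}. The latter show that, if the origin is interior to $\conv A$, a stretch by the factor 2 at violation at most $1/(11(d+1))$ can occur only finitely often. Their analysis does not reach Betke's threshold $1/\sqrt d$, and we know of no earlier result on the termination of either of his two proposals.

Section 2 recalls the algorithm and gives a criterion which determines the outcome of a step. Section 3 contains the lower bounds. In Section 4 the transformation to a regular simplex is shown to cycle on five constraints on $S^2$. In Section 5 the experimental algorithm is shown to cycle on $4d+5$ constraints on $S^d$ for all large $d$. In these two examples the start is prescribed. Arithmetic is exact throughout.

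\section{The algorithm}
For an affinely independent set $Q\subset S^d$ let $C(Q)$ be the orthogonal projection of the origin $O$ on $\aff Q$. As in \cite{B}, $Q$ is {\em nearly positively spanning} if $C(Q)\in\conv Q$. Its {\em deficiency} is then $\defe Q=\|C(Q)\|$, and it is {\em positively spanning} if $\defe Q=0$. A constraint $a$ is {\em violated at} $Q$ if $a^TC(Q)<0$. In this case $Q\cup\{a\}$ is affinely independent.

\begin{algo}\label{alg}
\begin{enumerate}
\item Let $Q$ consist of one element of $A$.
\item Put $x=C(Q)$. If no constraint is violated, stop. Otherwise choose a violated constraint $a$ and put $R=Q\cup\{a\}$. Let $y$ be either $x$ or the point of the segment $[x,a]$ nearest to $O$.
\item If $R$ is positively spanning, stop.
\item If $C(R)\in\conv R$, put $Q=R$ and go to 2. Otherwise move $y$ towards $C(R)$ as far as $\conv R$ permits, delete from $R$ a point other than $a$ whose barycentric coordinate at $y$ is zero, and repeat 4.
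\end{enumerate}
\end{algo}

If $a$ is always a most violated constraint, the two choices of $y$ give Algorithms 2.6 and 2.9 of \cite{B}. Our results hold for both. A {\em step} is the passage from one set $Q$ to the next. It produces a nearly positively spanning set $Q'$ with
\begin{equation}\label{step}
a\in Q'\subset Q\cup\{a\},\qquad \defe Q'<\defe Q
\end{equation}
(see \cite{W} and \cite[Lemmas 2.8, 2.10]{B}). In particular there are fewer than $2^{|A|}$ steps.

For linearly independent $Q$ put $z(Q)=C(Q)/\|C(Q)\|^2$. This is the vector in $\lin Q$ with $a^Tz(Q)=1$ for all $a\in Q$. The coefficients in $z(Q)=\sum_{a\in Q}\lambda_a(Q)\,a$ are the {\em weights} of $Q$. They are $\|z(Q)\|^2$ times the barycentric coordinates of $C(Q)$. We call $Q$ {\em proper} if it is linearly independent and all its weights are positive.

We say that $w$ {\em solves} $R$ if $a^Tw\ge1$ for all $a\in R$. If $R$ is nearly positively spanning and $w$ solves $R$, then $C(R)^Tw\ge1$. Hence $R$ is linearly independent and
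\begin{equation}\label{short}
1/\defe R=\|z(R)\|\le\|w\|,\quad\text{with equality only for } w=z(R).
\end{equation}

\begin{defi}
Let $Q,Q'$ be proper and $Q'\setminus Q=\{a\}$. The pair $(Q,Q')$ is {\em rigid} if $Q\subset Q'$, or if the following two conditions hold.
\begin{enumerate}
\item[(R1)] $b^Tz(Q')>1$ for all $b\in Q\setminus Q'$.
\item[(R2)] For each $b\in Q\cap Q'$, some vector shorter than $z(Q)$ solves $(Q\cup Q')\setminus\{b\}$.
\end{enumerate}
\end{defi}

\begin{lemma}\label{rigid}
Let $(Q,Q')$ be rigid and $Q'\setminus Q=\{a\}$.
\begin{enumerate}
\item[(a)] If $Q\not\subset Q'$, then every nearly positively spanning $R$ with $a\in R\subset Q\cup Q'$ and $\defe R\le\defe Q$ equals $Q'$.
\item[(b)] If Algorithm \ref{alg} inserts $a$ at $Q$, its next set is $Q'$.
\item[(c)] Rigidity is preserved if the points are replaced by unit vectors, in any dimension, with a sufficiently close Gram matrix.
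\end{enumerate}
\end{lemma}
Proof. (a) By (R2) and (\ref{short}), $R$ contains $Q\cap Q'$ and hence $Q'$. Now $z(Q')$ solves $R$ and $z(R)$ solves $Q'$, so the two vectors coincide. Then (R1) gives $R=Q'$.

(b) This is clear if $Q\subset Q'$. Otherwise (a) shows that $Q\cup\{a\}$ is not positively spanning, and (\ref{step}) and (a) identify the next set.

(c) Weights and scalar products with $z(Q)$, $z(Q')$ depend continuously on the Gram matrix. A vector in (R2) may be taken in $\lin(Q\cup Q')$ and enlarged slightly, so that all its inequalities are strict. The same linear combination then serves after the perturbation. \qed

\section{A lower bound for all pivot rules}
We begin with a linear program on which the dual simplex algorithm has no choice, provided that violations up to 1 are ignored. A {\em positive combination} is one in which all coefficients are positive.

\begin{lemma}\label{lp}
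For $m\ge1$ there are affine functions $\varphi_1,\dots,\varphi_{2m}$ on $\R^m$, a vector $c$, and for $0\le k<2^m$ points $v^k$ and sets $B_k$ of $m$ indices, with the following properties.
\begin{enumerate}
\item[(a)] The $\varphi_j$, $j\in B_k$, vanish at $v^k$. Their gradients form a basis, and $c$ is a positive combination of them.
\item[(b)] For $k<2^m-1$ one index $j$ has $\varphi_j(v^k)<-1$, and all other functions exceed $-1$ at $v^k$. The set $B_{k+1}$ arises from $B_k$ by inserting $j$ and deleting an index whose function is positive at $v^{k+1}$. At the last point all functions are nonnegative.
\item[(c)] For $l\in B_k\cap B_{k+1}$, the function $c^Tv$ is unbounded below subject to $\varphi_j(v)\ge0$, $j\in(B_k\cup B_{k+1})\setminus\{l\}$.
\end{enumerate}
All numbers are rational and of size polynomial in $m$.
\end{lemma}
Proof. Put $H=9^m$ and $c_i=3^{m-i}$. With the abbreviation $v_0=H+(v_1+\dots+v_m)/H$ define
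$$
g_{i,\sigma}(v)=v_i+1-\sigma v_{i-1},\qquad \tau_i=2(H+m-i-2)\qquad(1\le i\le m,\ \sigma=\pm1).
$$
The $\varphi_j$ are the functions $g_{i,\sigma}/\tau_i$. For $s\in\{\pm1\}^m$ put $s_0=1$, $\sigma_i=s_{i-1}s_i$, $S_i=s_{i+1}+\dots+s_m$, and
\begin{equation}\label{vertex}
v_i=s_i(H+\rho+S_i)\quad(0\le i\le m),\qquad \rho=\frac{S_0^2-m}{2(H-S_0)}.
\end{equation}
Here $|\rho|<1$. The value for $i=0$ agrees with our abbreviation, because
$$
v_1+\dots+v_m=S_0(H+\rho)+(S_0^2-m)/2=H(S_0+\rho).
$$
At this point
$$
g_{i,\sigma_i}=0,\qquad g_{i,-\sigma_i}=2s_i(H+\rho+s_i+S_i).
$$
We have $S_i=m-i$ if all signs after $s_i$ are positive, and $S_i\le m-i-2$ otherwise. Thus $g_{i,-\sigma_i}<-\tau_i$ if $s_i$ is the last negative sign, and $g_{i,-\sigma_i}>-\tau_i$ in all other cases.

List the sign vectors in lexicographic order, beginning with $(-1,\dots,-1)$. Let $v^k$ be the corresponding points (\ref{vertex}) and $B_k=\{(i,\sigma_i)\mid 1\le i\le m\}$. The successor of $s$ is obtained by reversing the last negative sign $s_i$ and all later signs. This reverses $\sigma_i$ and no other $\sigma_l$, which proves (b).

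The coefficients in $c=\sum\mu_i\nabla g_{i,\sigma_i}$ are the solutions of
$$
\mu_i=3^{m-i}+\theta+\sigma_{i+1}\mu_{i+1},\qquad \theta=\sigma_1\mu_1/H,
$$
where the last summand is absent for $i=m$. The homogeneous system gives $H|\theta|\le m|\theta|$ and so has only the trivial solution. For the given system,
$$
|\mu_i-3^{m-i}|\le(3^{m-i}-1)/2+m|\theta|.
$$
The case $i=1$ yields $(H-m)|\theta|\le3^m/2$. Hence $m|\theta|<1/2$ and all $\mu_i$ are positive. This is (a).

The representations of $c$ by the $m+1$ gradients in $B_k\cup B_{k+1}$ form a line. The nonnegative ones form the segment between the two representations from (a), so each of them uses $l$. The system in (c) is satisfied by $v^{k+1}$, and Farkas' lemma gives the assertion. \qed

Next we replace the linear objective by the distance from a remote point. The principle that a badly scaled norm imitates a linear objective also underlies \cite{DM}. Here we must in addition force the way to the first basis. An extra variable keeps the constraints outside $B_0$ satisfied until $B_0$ is complete.

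\begin{lemma}\label{qp}
Let $N=2^m+m$. There are affine functions $\psi_1,\dots,\psi_{2m+1}$ on $\R^{m+1}$, index sets $\emptyset=J_0,J_1,\dots,J_N$ and points $O=\xi^0,\xi^1,\dots,\xi^N$ with the following properties.
\begin{enumerate}
\item[(a)] The $\psi_j$, $j\in J_k$, vanish at $\xi^k$. Their gradients are linearly independent, and $\xi^k$ is a positive combination of them.
\item[(b)] For $k<N$ the set $J_{k+1}\setminus J_k$ has one element. Its function is less than $-1$ at $\xi^k$, and all others exceed $-1$ there. The functions in $J_k\setminus J_{k+1}$ are positive at $\xi^{k+1}$. All functions are nonnegative at $\xi^N$.
\item[(c)] If $J_k\not\subset J_{k+1}$ and $l\in J_k\cap J_{k+1}$, there is a $\xi$ with $\|\xi\|<\|\xi^k\|$ and $\psi_j(\xi)\ge0$ for $j\in(J_k\cup J_{k+1})\setminus\{l\}$.
\end{enumerate}
\end{lemma}
Proof. Number the functions of Lemma \ref{lp} so that $B_0=\{1,\dots,m\}$, and let $c=\sum_{i\le m}\mu_i\nabla\varphi_i$. Put $L=1+\max\mu_i$ and let $M$ be large. For $\xi\in\R^{m+1}$ set $\xi_0=L$ and define $v=v(\xi)$ and $u=u(\xi)$ by
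$$
\mu_i\varphi_i(v)=\xi_i-\xi_{i-1}\quad(1\le i\le m),\qquad u=M+\xi_m-\xi_{m+1}.
$$
Summation gives
\begin{equation}\label{obj}
\xi_m=L+c^T(v-v^0).
\end{equation}
We take
$$
\psi_j=\varphi_j(v)\ \ (j\le m),\qquad \psi_j=\varphi_j(v)+u\ \ (m<j\le2m),\qquad \psi_{2m+1}=-\frac u{M+1}.
$$

For $k\le m$ let $J_k=\{1,\dots,k\}$ and
$$
\xi^k=L(e_1+\dots+e_k)=\sum_{i\le k}(k-i+1)L\mu_i\nabla\psi_i.
$$
If $k<m$, then at $\xi^k$ we have $u=M$ and $\psi_{k+1}=-L/\mu_{k+1}<-1$, while the other $\psi_j$ with $j\le m$ vanish and $\psi_{2m+1}>-1$. At $\xi^m$ we have $u=M+L$, so $\psi_{2m+1}<-1$. For large $M$ the functions with $m<j\le 2m$ are positive at all these points.

For $0\le k<2^m$ let $J_{m+1+k}=B_k\cup\{2m+1\}$, and let $\xi^{m+1+k}$ be given by $v=v^k$, $u=0$. Then (b) follows from Lemma \ref{lp}(b). The vectors $\nabla\psi_j$, $j\in B_k$, and $-\nabla u=e_{m+1}-e_m$ form a basis which does not depend on $M$. By (\ref{obj}), $e_m$ is a positive combination of the gradients of the $\varphi_j(v(\xi))$, $j\in B_k$, and each of these is $\nabla\psi_j$ or $\nabla\psi_j-\nabla u$. Hence $e_{m+1}$ is a positive combination of the basis. As $\xi^{m+1+k}=Me_{m+1}+O(1)$ for $M\to\infty$, (a) follows.

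Condition (c) concerns only the exchanges from $B_k$ to $B_{k+1}$. If $l=2m+1$, take $v=v^{k+1}$ and $\xi_{m+1}=0$. Then $u>0$ and $\|\xi\|=O(1)$. Otherwise take $u=0$ and, by Lemma \ref{lp}(c), a fixed admissible $v$ with $c^Tv\le c^Tv^k-1$. For $u=0$ and fixed $v$ we have $\|\xi\|^2=M^2+2M\xi_m+O(1)$, so (\ref{obj}) gives the required inequality. \qed

\begin{defi}
A sequence of subsets of $A$ is {\em forced} if each consecutive pair $(Q,Q')$ is rigid, the element $a$ of $Q'\setminus Q$ has $a^Tz(Q)<0$, and $b^Tz(Q)>0$ for all other $b\in A$.
\end{defi}

\begin{satz}\label{one}
For every $d\ge3$ there is a feasible instance of $2d-1$ rational unit vectors in $\R^{d+1}$, of size polynomial in $d$, on which Algorithm \ref{alg}, started at a suitable constraint, takes $2^{d-2}+d-1$ steps. At each step exactly one constraint is violated.
\end{satz}
Proof. Let $m=d-2$. We construct a forced sequence by inverse stereographic projection. For small $\epsilon>0$ define vectors in $\R^{m+2}$ by
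$$
q_0=(\epsilon^2,0),\qquad q_j=\bigl(\epsilon^2(1+\psi_j(O)/2),\ \epsilon\nabla\psi_j/2\bigr)\quad(1\le j\le2m+1).
$$
The instance consists of
$$
p=(-1,0,\dots,0),\qquad a_j=\frac{(1-\|q_j\|^2,\ 2q_j)}{1+\|q_j\|^2}\quad(0\le j\le 2m+1).
$$
For $w\in\R^{m+2}$ we have
\begin{equation}\label{stereo}
a_j^T(-1,w)=1+\frac{2(q_j^Tw-1)}{1+\|q_j\|^2}.
\end{equation}
Therefore $Z(\xi)=(-1,\epsilon^{-2},\xi/\epsilon)$ satisfies
\begin{equation}\label{Z}
p^TZ(\xi)=a_0^TZ(\xi)=1,\qquad a_j^TZ(\xi)=1+\frac{\psi_j(\xi)}{1+\|q_j\|^2}\quad(j\ge1).
\end{equation}

Put $Q_{-1}=\{a_0\}$ and $Q_k=\{p,a_0\}\cup\{a_j\mid j\in J_k\}$ for $0\le k\le N$. These sets are linearly independent. If $\xi^k=\sum_{j\in J_k}\nu_j\nabla\psi_j$, then
$$
(\epsilon^{-2},\xi^k/\epsilon)=\bigl(\epsilon^{-4}+O(\epsilon^{-2})\bigr)q_0+\sum_{j\in J_k}2\nu_j\epsilon^{-2}q_j.
$$
So $Z(\xi^k)$ is a combination of $Q_k$ with positive coefficients at the $a_j$. The first coordinate shows that the coefficient of $p$ is positive as well. Hence $Q_k$ is proper and $z(Q_k)=Z(\xi^k)$.

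All $a_j$ tend to $-p$ as $\epsilon\to0$, which gives the required signs at $Q_{-1}$. At the later sets the signs, and also (R1), follow from (\ref{Z}) and Lemma \ref{qp}(b). Let $Q_k\not\subset Q_{k+1}$. There are three cases in (R2).
\begin{enumerate}
\item If $b=a_l$ with $l\ge1$, use $Z(\xi)$ with $\xi$ from Lemma \ref{qp}(c).
\item If $b=p$, use $-2p$.
\item If $b=a_0$, choose $\eta$ with $\nabla\psi_j^T\eta=2$ on $J_{k+1}$. After adding a large multiple of $\xi^{k+1}-\xi^k$ we have $\nabla\psi_j^T\eta\ge2$ on $J_k\cup J_{k+1}$. By (\ref{stereo}) we may use $(-1,0,\eta/\epsilon)$, whose length is $O(\epsilon^{-1})$.
\end{enumerate}
In the last two cases the vector is short enough because $\|z(Q_k)\|>\epsilon^{-2}$. Thus $Q_{-1},\dots,Q_N$ is forced, and $z(Q_N)$ solves the whole instance. By Lemma \ref{rigid} the algorithm takes $N+1=2^{d-2}+d-1$ steps.

It remains to bound the parameters $1/M$ and $\epsilon$, which are chosen in this order. The auxiliary points and coefficients at each stage can be taken as basic solutions of linear systems in the data of the previous stage. By Cramer's rule they have polynomial size. Hence, uniformly in $k$, the constants in the $O$-terms are at most $2^{{\rm poly}(m)}$, and the margins in the strict inequalities are at least $2^{-{\rm poly}(m)}$. Each parameter can therefore be taken of the form $2^{-{\rm poly}(m)}$. \qed

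One could still hope to choose a better start, since there are only $|A|$ candidates. To exclude this we couple two copies of the instance. A good start may spoil one of them, but the other is then entered at its beginning.

\begin{satz}\label{all}
For every $m\ge1$ there are $4m+6$ linearly independent rational unit vectors in $\R^{6m+13}$, of size polynomial in $m$, on which every run of Algorithm \ref{alg} takes more than $2^m$ steps, whatever starting constraint and violated constraints are chosen.
\end{satz}
Proof. Write $\alpha(t)=(1-t^2)/(1+t^2)$ and $\beta(t)=2t/(1+t^2)$. Give each of the $2m+3$ vectors $a$ from Theorem \ref{one} a new coordinate direction $e_a$, and replace it by $\alpha(t)a+\beta(t)e_a$. For small $t>0$ this yields a linearly independent set $A\subset\R^{3m+6}$ in which $Q_{-1},\dots,Q_N$ is still forced, by Lemma \ref{rigid}(c). Let $G$ be its Gram matrix.

For small $\delta>0$ put $\delta_{a_0}=-\delta$, and $\delta_a=2\delta$ for the other $a\in A$. The instance is $A'\cup A''$, where
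$$
a'=(\alpha(\delta_a)a,\ 0,\ \beta(\delta_a)),\qquad a''=(0,\ \alpha(\delta_a)a,\ \beta(\delta_a)).
$$
It is linearly independent, so the algorithm stops only at a feasible center. Every subset has two {\em parts}, which we regard as subsets of $A$. As $\delta\to0$ the two copies become orthogonal, and the weights of a set tend to the weights of its parts. There are finitely many sets, so the terms $o(1)$ below are uniform.

\medskip
{\em Every run reaches a set with a part $Q_{-1}$.} By symmetry let the run start in $A'$. Consider a current set $Q\subset A'$ other than $\{a_0'\}$. The barycentric coordinate of $a_0'$ in $C(Q)$ is at most $1/2$. Indeed, if $|Q|\ge2$, the vectors $b-C(Q)$, $b\in Q$, have the same positive length and their weighted sum is zero; if $|Q|=1$, the coordinate is zero. As $\beta(2\delta)>\beta(\delta)$, the last coordinate of $C(Q)$ is positive. Thus $a_0''$ is violated, and it is the only violated element of $A''$. The run cannot stop before it either meets $\{a_0'\}$ or inserts $a_0''$, and in both cases a part $Q_{-1}$ results.

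\medskip
{\em A part $Q_k$ with $k<N$ can only stay or become $Q_{k+1}$.} Let $Q_k$ be the part of $Q$ in $A''$, say. For small $\delta$ exactly one element of $A''$ is violated at $Q$, namely the copy of the element of $Q_{k+1}\setminus Q_k$. In particular the run continues. Let $a$ be the inserted constraint.

Suppose first that $a\in A'$ or $Q_k\subset Q_{k+1}$. Then the part of $R=Q\cup\{a\}$ in $A''$ is $Q_k$ or $Q_{k+1}$, and so is proper. As long as this part is unchanged, its points have positive coordinates at $C(R)$. Those of $Q_k$ also have positive coordinates at the initial $y$. Hence none of them is deleted.

Now let $a\in A''$ and $Q_k\not\subset Q_{k+1}$. Represent $y$ by a positive multiple $\lambda$ of its vector of barycentric coordinates. Initially we may take $\lambda(Q)$, extended by an entry $\theta$ at $a$. For the two choices of $y$ this entry is
$$
\theta=0\qquad\text{or}\qquad \theta=\frac{1-a^Tz(Q)}{1-a^TC(Q)}\le1-a^Tz(Q).
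$$
A move of $y$ towards $C(R)$ corresponds to a move of $\lambda$ along the segment towards $\lambda(R)$. Let $\lambda''$ be the restriction of $\lambda$ to $A''$ and put
$$
F(\lambda)=2\sum_b\lambda''_b-\lambda''^TG\lambda''.
$$
This function is concave. If $\lambda''$ is supported on $T\subset A$, its maximum is $\|z(T)\|^2$, attained at $\lambda''=\lambda(T)$. At the beginning
$$
F(\lambda)=\|z(Q_k)\|^2+\theta\bigl(2-2a^Tz(Q)-\theta\bigr)+o(1)\ge\|z(Q_k)\|^2-o(1).
$$
At the target $\lambda(R)$ of a move, $F$ is within $o(1)$ of its maximum over vectors supported on $R$. By concavity the move lowers $F$ by at most $o(1)$. There are at most $4m+6$ moves, counting a last one which ends at $\lambda(R)$. So the final part $T$ satisfies
$$
\lambda(T)\ge-o(1),\qquad \|z(T)\|^2\ge\|z(Q_k)\|^2-o(1).
$$
There are finitely many $T$, so for small $\delta$ both inequalities hold without the error terms. Since $T$ contains the inserted point, Lemma \ref{rigid}(a) gives $T=Q_{k+1}$.

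\medskip
Every run therefore has at least $N+1>2^m$ steps. The weights and squared lengths used here are rational expressions in minors of Gram matrices. As in Theorem \ref{one}, nonzero margins are at least $2^{-{\rm poly}(m)}$, and errors are at most $2^{{\rm poly}(m)}$ times the parameter. So $t$, and then $\delta$, can be chosen of polynomial size. \qed

We add some comments on these theorems.
\begin{enumerate}
\item The trivial bound $2^n$ for $n$ constraints is correct up to the constant in the exponent, even for the best run. Within the linear hull of the normals, the feasible region in Theorem \ref{all} is a spherical simplex, and a feasible point can be found from one system of linear equations.
\item Theorem \ref{all} has no analogue for Wolfe's method. Take a simplex with vertices in $A$ which contains the least-norm point of $\conv A$ in its relative interior. A facet nearest to this point contains its own center in its relative interior, and the omitted vertex satisfies Wolfe's condition there. Repeating this down to one vertex and reversing the order gives a run with at most $d+1$ steps.
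\item The functions in Lemma \ref{lp} may be multiplied by any positive number. So for each positive absolute feasibility tolerance, the dual simplex algorithm has a starting basis from which every pivot rule needs $2^m-1$ pivots, if only constraints violated beyond the tolerance may enter.
\item Our instances are feasible. We do not know whether an infeasible instance can force exponentially many steps for all rules.
\end{enumerate}

\section{Transformation to a regular simplex}
A {\em transformation} applies a nonsingular linear map to all normals and normalizes the images. On $S^2$ the proposal in Remark 4 of \cite{B} is the following.

\begin{algo}\label{reg}
Run Algorithm \ref{alg} with a most violated constraint. After each step which ends with three points, transform $Q$ into a regular triangle of the same deficiency, in such a way that the ray through $C(Q)$ goes to the ray through the new center.
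\end{algo}

Sets of one or two points are regular already and are left alone. For three points the transformation is unique up to an isometry: the three summands in $z(Q)=\sum\lambda_a(Q)\,a$ must go to equal multiples of the new vertices.

\begin{satz}\label{five}
Let $a_1,\dots,a_5\in S^2$ be the normalizations of
\begin{gather*}
l_1=(1,0,0),\qquad l_2=(0,1,0),\qquad l_3=(-1,-3,3\epsilon),\\
l_4=(-3,-1,3\epsilon),\qquad l_5=(1,1,-\epsilon),
\end{gather*}
where $\epsilon>0$ is sufficiently small. The feasible region has interior points. If Algorithm \ref{reg} starts at one of $a_1,\dots,a_4$, then from the second step on it alternates forever between the index sets $\{1,2,3\}$ and $\{1,2,4\}$. All centers are infeasible, both before and after the transformations.
\end{satz}
Proof. The vector $(3,3,5/\epsilon)$ satisfies all constraints strictly. The instance has a symmetry exchanging $1$ with $2$ and $3$ with $4$, so let the start be $a_1$ or $a_4$. Comparing scalar products at $\epsilon=0$ shows that the first step gives $\{a_1,a_4\}$ and the second inserts $a_2$. The set $\{a_1,a_2,a_4\}$ is proper, with $z=(1,1,\zeta/\epsilon)$ and $\zeta\to(4+\sqrt{10})/3>2$. Its center violates $a_5$.

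From now on we identify the $l_j$ with their images under the accumulated linear map. We describe a state by its index set, its deficiency $h$, and the vector $\alpha\in\R^2$ for which the center is a positive multiple of
\begin{equation}\label{c}
c=(1+\alpha_1)l_1+(3+\alpha_2)l_2+l_3=(3+\alpha_1)l_1+(1+\alpha_2)l_2+l_4 .
\end{equation}
A transformation changes neither $h$ nor $\alpha$. After the second step $h=O(\epsilon)$ and $\alpha=O(\epsilon^2)$.

Consider a transformed state with $h$ and $\alpha$ small. By symmetry let $Q=\{a_1,a_2,a_3\}$. We may scale the linear map and choose orthonormal coordinates so that the three summands of the first expression in (\ref{c}) are
$$
a_i=(\sqrt{1-h^2}\,u_i,\ h),\qquad i=1,2,3,
$$
where $u_1,u_2,u_3\in\R^2$ are unit vectors with sum zero. Then $c=(0,0,3h)$. As $\alpha\to0$, the coefficients of $l_4$ and $l_5$ in the basis $a_1,a_2,a_3$ tend to $(-2,\frac23,1)$ and $(\frac23,0,-\frac13)$. Their sums are $-\frac13$ and $\frac13$, so $a_4$ is the only violated constraint.

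Write $a_j=(n_j,h\eta_j)$. As $(h,\alpha)\to0$ we have $(n_j,\eta_j)\to(u_j,1)$ for $j\le3$, and
$$
(n_4,\eta_4)\to-(9u_1+u_2,\ 1)/\sqrt{73}.
$$
Let $Q'=\{a_1,a_2,a_4\}$ and $z(Q')=(w,\zeta/h)$. The equations $n_j^Tw+\eta_j\zeta=1$, $j=1,2,4$, are nonsingular in the limit. Hence $w$ stays bounded, and combining the equations with the factors $9,1,\sqrt{73}$ gives
$$
\zeta\to\zeta_0=(10+\sqrt{73})/9>2.
$$
The weights of $Q'$ satisfy $\sum\lambda_jn_j=w$ and $\sum\lambda_j\eta_j=\zeta/h^2$. Thus $h^2\lambda\to(\zeta_0/9)(9,1,\sqrt{73})$, and $Q'$ is proper. From $c^Tz(Q')=3\zeta$ we get
$$
a_3^Tz(Q')=3\zeta-2>1,\qquad l_5^Tz(Q')\to\tfrac43-\zeta_0<0.
$$
So (R1) holds, and the center of $Q'$ is infeasible. The limit of $\sqrt{73}\,n_4$ equals $u_3-8u_1$ and also $9u_3+8u_2$. Hence the limits of $n_1,n_3,n_4$ lie in an open half-plane, and so do those of $n_2,n_3,n_4$. Both $\{a_1,a_3,a_4\}$ and $\{a_2,a_3,a_4\}$ are therefore solved by bounded vectors, whereas $\|z(Q)\|=1/h$. This is (R2), and the next set is $Q'$.

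Its deficiency is $h'\le h/\zeta<h/2$. Its center is a positive multiple of $c+(3h^2/\zeta)(w,0)$, and $(w,0)$ is a combination of the $a_i-c/3$ with bounded coefficients. Consequently $\|\alpha'-\alpha\|\le Kh^2$, with a constant $K$ valid on a fixed neighbourhood of $(h,\alpha)=0$. Since $h$ is at least halved in each step, the total change of $\alpha$ is $O(\epsilon^2)$. By induction the state never leaves this neighbourhood. \qed

\section{Transformation along the iterate}
The {\em violation} at $x\in S^d$ is the largest of $0$ and the numbers $-a^Tx$, $a\in A$. The algorithm called Alg 3 in Section 4 of \cite{B} is the following.

\begin{algo}\label{exp}
Run Algorithm \ref{alg} with a most violated constraint. Whenever the violation at $x=C(Q)/\|C(Q)\|$ is positive but less than $1/\sqrt d$, first apply the transformation $I+\lambda xx^T$, with $\lambda>0$ chosen so that the violation at $x$ becomes $\sqrt{2/d}$.
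\end{algo}

We shall make the iterate visit the coordinate axes in cyclic order, so that each axis is stretched by the same factor $\kappa$. A full round then restores the instance. The first task is to lead the iterate from an axis $e$, which has just been stretched, to the next axis $e'$. Pairs of points with large opposite components, which together expel the current set, were used in \cite{DHR}, and we borrow this device. Put
$$
\kappa=2.1,\qquad \mu=1.02,\qquad \gamma=2\mu^2h^2 .
$$

\begin{lemma}\label{model}
Let $e,e',f,f',g$ be orthonormal. Let $P^\pm$, $D^+$, $D^-$, $E^\pm$ be the normalizations of
$$
\kappa he\pm f,\qquad \mu he'+g-\gamma f',\qquad 2\mu he+\mu he'-g-\gamma f',\qquad he'\pm f',
$$
respectively, and put
\begin{gather*}
Q^1=\{P^+,P^-\},\qquad Q^2=Q^1\cup\{D^+\},\qquad Q^3=\{D^+,D^-\},\\
Q^4=Q^3\cup\{E^+\},\qquad Q^5=\{E^+,E^-\}.
\end{gather*}
For small $h>0$ all pairs $(Q^i,Q^{i+1})$ are rigid. For $i=2,3,4$ the new point of $Q^{i+1}$ is violated at $Q^i$, and is the unique most violated of the six points.
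\end{lemma}
Proof. The pairs $Q^1,Q^3,Q^5$ are proper, and so is $Q^2$, because $D^+$ is orthogonal to $P^\pm$. We have
$$
D^++D^-=2\mu h(e+e')+2\mu^2h^2(g-2f')+O(h^3).
$$
The two weights of $Q^3$ equal $2/\|D^++D^-\|^2$ and so are of order $h^{-2}$. The plane $\lin Q^3$ has an orthonormal basis of the form $(e+e')/\sqrt2+O(h)$, $g+O(h)$. Hence the projection $\pi$ of $E^+$ on this plane has length $O(h)$, and its coefficients at $D^\pm$ are bounded. Now
$$
z(Q^4)=z(Q^3)+\frac{1-(E^+)^Tz(Q^3)}{\|E^+-\pi\|^2}\,(E^+-\pi).
$$
Up to errors $O(h)$ we obtain
\begin{gather*}
z(Q^1)=\frac e{\kappa h},\qquad z(Q^2)=\frac e{\kappa h}+g,\qquad z(Q^3)=\frac{e+e'}{2\mu h}+\frac g2-f',\\
z(Q^4)=z(Q^3)+\Bigl(2-\frac1{2\mu}\Bigr)f',\qquad z(Q^5)=\frac{e'}h .
\end{gather*}
In passing from $Q^3$ to $Q^4$ the weights of $D^\pm$ change by $O(1)$ and $E^+$ receives a positive weight, so $Q^4$ is proper. The scalar products have the following limits as $h\to0$.
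$$
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccccc}
 &P^\pm&D^+&D^-&E^+&E^-\\ \hline
z(Q^1)&1&0&2\mu/\kappa&0&0\\
z(Q^2)&1&1&2\mu/\kappa-1&0&0\\
z(Q^3)&\kappa/(2\mu)&1&1&1/(2\mu)-1&1/(2\mu)+1\\
z(Q^4)&\kappa/(2\mu)&1&1&1&1/\mu-1\\
z(Q^5)&0&\mu&\mu&1&1
\end{array}
$$
Since $1<\mu<\kappa/2$, the table gives the assertion on violations, and (R1) for $(Q^2,Q^3)$ and $(Q^4,Q^5)$. As to (R2), the set $\{P^+,P^-,D^-\}$ is solved by $z(Q^1)-g/2$, whose squared length is $\|z(Q^1)\|^2+1/4<\|z(Q^1)\|^2+1=\|z(Q^2)\|^2$. The set $\{D^+,D^-,E^-\}$ is solved by $z(Q^3)$, which is shorter than $z(Q^4)$. \qed

\begin{satz}\label{cycle}
For every sufficiently large $d$ there is an instance $A$ of $4d+5$ constraints on $S^d$, with $O$ interior to $\conv A$, on which Algorithm \ref{exp}, started at a suitable constraint, never stops. After the first step, the instance and the set $Q$ recur every $4(d+1)$ steps and $d+1$ transformations.
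\end{satz}
Proof. Fix $h$ as in Lemma \ref{model}, with $h\le 0.05$, so that $\gamma<0.01$. From now on $o(1)$ refers to $d\to\infty$. Put $r=d+1$ and number the coordinates modulo $r$. Let $W_t$ be the diagonal matrix with
$$
W_te_{t+j}=\kappa^{j/r}e_{t+j},\qquad 0\le j<r.
$$
If $W_t$ is followed by a stretch of the axis $e_t$ by $\kappa$, the result is $\kappa^{1/r}W_{t+1}$. Define $\omega>0$ by $\omega^2\sum_{j=0}^{r-1}\kappa^{2j/r}=1$. Then
\begin{equation}\label{omega}
d\omega^2\to\frac{\ln\kappa^2}{\kappa^2-1}<0.436 .
\end{equation}

Let $b=-\omega(1,\dots,1)$, and choose $2r$ vectors $f_j,g_j\in\{\pm\omega\}^r$ independently and uniformly. Each $W_t$ maps these $2r+1$ vectors to unit vectors. The scalar product of two different images is a sum $\sum c_i\sigma_i$ with independent signs $\sigma_i$ and $\sum c_i^2=O(1/r)$. By Hoeffding's inequality \cite{H} its modulus exceeds $s$ with probability at most $2\exp(-s^2/(2\sum c_i^2))$. Take $s=r^{-1/3}$. There are $O(r^3)$ such products, so we can fix a choice for which all have modulus at most $s$. Finally replace the $j$-th coordinate of $f_j$ by zero. For every $t$, the family
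\begin{equation}\label{family}
e_j,\quad W_tf_j,\quad W_tg_j\quad(j \bmod r),\qquad W_tb
\end{equation}
now has a Gram matrix whose entries differ from those of the identity by $o(1)$, uniformly.

Consider $b$ together with the $4r$ vectors
\begin{align*}
P_t^\pm&=he_t\pm f_t,\\
D_t^+&=\nu_te_t+\mu he_{t+1}+g_t-\gamma f_{t+1},\\
D_t^-&=(2\mu h/\kappa)e_t+\mu he_{t+1}-g_t-\gamma f_{t+1}.
\end{align*}
Here $\nu_t$ is the unique number for which the normalization of $W_{t+1}D_t^+$ has $t$-th coordinate $-\sqrt{2/d}$. Clearly $\nu_t=O(d^{-1/2})$. Let $A_t$ consist of the normalized images of these $4d+5$ vectors under $W_t$. We keep the same names for the images, and we take $A=A_0=A_r$. Since $P_t^++P_t^-=2he_t$ and all coordinates of $b$ are negative, the vectors generate $\R^r$ as a cone. Thus $O$ is interior to $\conv A$.

Start at $P_0^+$. Its scalar product with $P_0^-$ is $-(1-h^2)/(1+h^2)+o(1)$, and with every other constraint it is at least $-\gamma-o(1)$. So the first step gives $\{P_0^+,P_0^-\}$ without a transformation.

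Suppose that the instance is $A_t$ and $Q=\{P_t^+,P_t^-\}$. As $f_t$ has $t$-th coordinate zero, the iterate is exactly $e_t$. By the choice of $\nu_t$, the constraint $D_t^+$ is violated by an amount $v$ with
$$
dv^2\to2/\kappa^2=0.4535\dots
$$
Before normalization, every other vector of $A_t$ has length at least $1-o(1)$ and $t$-th coordinate at least $-(1+\gamma)\omega$. By (\ref{omega}), $d(1+\gamma)^2\omega^2<0.445$ for large $d$. Hence $D_t^+$ is the unique most violated constraint, and $v<1/\sqrt d$. The algorithm therefore stretches $e_t$, and the choice of $\nu_t$ makes the factor exactly $\kappa$. The instance becomes $A_{t+1}$. The order of the violations is preserved, so $D_t^+$ is inserted.

In $A_{t+1}$ the Gram matrix of $P_t^\pm,D_t^\pm,P_{t+1}^\pm$ tends, uniformly in $t$, to that of $P^\pm,D^\pm,E^\pm$ in Lemma \ref{model}. The roles of $e,e',f,f',g$ are played by
$$
e_t,\quad e_{t+1},\quad W_{t+1}f_t,\quad W_{t+1}f_{t+1},\quad W_{t+1}g_t .
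$$
By Lemma \ref{rigid}(c) the four pairs remain rigid for large $d$.

We must check that no further constraint interferes. In Lemma \ref{model} the vectors $z(Q^2)$, $z(Q^3)$, $z(Q^4)$ have nonnegative components along $e,e'$ and none along $f$. Each further constraint is a combination of at most four members of the family (\ref{family}) for $W_{t+1}$, with bounded coefficients. It involves neither $f_{t+1}$ nor $g_t$, and its coefficients at $e_t,e_{t+1}$ are at least $-o(1)$. So its violation at these three sets is $o(1)$. The violation of the point named in Lemma \ref{model}, on the other hand, tends to a positive constant. This point is therefore inserted, and no transformation takes place.

After four steps we have $Q=\{P_{t+1}^+,P_{t+1}^-\}$ in the instance $A_{t+1}$. Induction on $t$ completes the proof. \qed

Theorem \ref{cycle} concerns the parameters of Betke's experiments, and we do not claim that its coordinates are rational. It does not conflict with those experiments, which used random instances. It remains open for which thresholds between the order $1/d$ of \cite{DVZ} and the order $1/\sqrt d$ treated here termination can be guaranteed.

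\end{document}
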